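\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\fma}{{\small\texttt{fma}}}
\newcommand{\inc}{\mathrel{{+}{=}}}

\title{Symmetric Hessian Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hessian of a composite function is assembled from products $A^THA$ of
Jacobians $A$ and symmetric matrices $H$. We ask how many multiplications this
symmetry saves in subtraction-free programs, which include all bracketings of
the chain rule. For a single dense product we find the exact minimum for every
shape of $A$. In the square case it is $(8n^3+3n^2+n)/6$, so the customary
$\frac32n^3$ is not optimal. For dense chains with nonincreasing or
nondecreasing widths we determine the minimum asymptotically as the widths
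grow, uniformly in the length of the chain. At constant width the leading
coefficient is $\frac{11}{6}$, compared with $3$ for {\sc Hessian Chain
Bracketing}. For a single sparse product the minimum is a vertex cover number.
If $A$ is a vector, then this remains true when subtraction is allowed.
For derivative tensors of fixed order $d$ and growing width, we replace the
factor $2^d-1$ in the cost of the known symmetric scheme by $O(d^4)$.
\end{abstract}

\section{Motivation and Introduction} \label{sec:intro}

Let
$$F=F_q\circ\cdots\circ F_1, \qquad F_k:\R^{n_{k-1}}\rightarrow\R^{n_k},$$
be a chain of $q\ge2$ twice continuously differentiable elemental functions
with {\em widths} $n_0,\ldots,n_q$. As in the work of Naumann and Burela
\cite{NB}, the elemental Jacobians $F'_k$ and Hessians $F''_k$ are the input,
$F''$ is the output, and $F_{[i,k)}\equiv F_i\circ\cdots\circ F_{k+1}$.
Splitting a subchain at position $j$ gives
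\begin{equation} \label{eq:split}
F''_{[i,k)}=F'_{[i,j)}\cdot F''_{[j,k)}
+F''_{[i,j)}\cdot F'_{[j,k)}\otimes F'_{[j,k)} \; .
\end{equation}
The second summand consists of $n_i$ {\em pullbacks}
$$
C=A^THA, \qquad A\in\R^{N\times M},\quad H=H^T\in\R^{N\times N},
$$
where $N=n_j$ and $M=n_k$.

{\sc Hessian Chain Bracketing} \cite{NB} selects the split positions that
minimize the number of fused multiply-adds (\fma). It charges $N^2M+NM^2$ per
pullback. Symmetry is set aside in \cite[Section~2]{NB} on the grounds that it
does not make a matrix-vector product cheaper. It does help in a pullback,
where two methods are customary.
\begin{itemize}
\item Use the symmetry of $C$. Form $HA$ and then one triangle of $A^T(HA)$
with $N^2M+N\binom{M+1}{2}$ multiplications; see, for example, \cite{Schatz}.
\item Use the symmetry of $H$. Write $H=L+L^T$ with $L$ triangular, form
$A^T(LA)$ with $M\binom{N+1}{2}+NM^2$ multiplications, and add the transpose;
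see, for example, the library \cite{SLICOT}.
\end{itemize}
Each method halves one of the two matrix products. We ask to what extent both
savings can be had at once, and what symmetry is worth along an entire chain.

A {\em program} is a sequence of additions and multiplications applied to the
input entries, real constants and earlier values. There are no divisions.
It is {\em subtraction-free} if all constants are nonnegative. Bracketings are
of this kind, as are the elimination techniques of Algorithmic Differentiation
(AD) \cite{GW} and edge pushing \cite{GM}. A {\em product} of a program is a
multiplication of two nonconstant values. An \fma\ contains at most one
product, so lower bounds on products are lower bounds on \fma.

\begin{defn}[{\sc Symmetric Hessian Accumulation}]
The input consists of sparsity patterns for all $F'_k$ and $F''_k$. The nonzero
entries are distinct indeterminates, except that
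$[F''_k]_{\gamma,\alpha,\beta}=[F''_k]_{\gamma,\beta,\alpha}$. The task is to
find the least number $\mu(F'')$ of products in a subtraction-free program for
$F''$.
\end{defn}

The notation $\mu$ is used in the same way for a pullback. Put
\begin{equation} \label{eq:P}
P(N,M)\equiv\sum_{i=1}^N\sum_{\alpha=1}^M\bigl(N+M+1-\max(i,\alpha)\bigr) \; .
\end{equation}
This function is symmetric in its arguments. For $N\ge M$ we have
$\sum_{i,\alpha}(\max(i,\alpha)-1)=M\binom N2+\binom{M+1}{3}$ and hence
\begin{equation} \label{eq:Pclosed}
P(N,M)=M\binom{N+1}{2}+NM^2-\binom{M+1}{3}\;\ge\;\frac{NM(N+M)}{2} \; .
\end{equation}

\begin{theorem} \label{thm:pull}
If $A$ and $H$ are dense, then $\mu(A^THA)=P(N,M)$ for all $N,M\ge1$.
\end{theorem}

Thus the better of the two customary methods exceeds the optimum by exactly
$\binom{\min(N,M)+1}{3}$ products.

Within a chain a program need not form pullbacks one at a time, and one product
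may serve several elemental Hessians. The next theorem accounts for this
freedom. Let
$$
\kappa(r,N,M)\equiv r\left(P(N,M)+N\binom{M+1}{2}\right), \qquad
\Lambda\equiv\sum_{j=1}^{q-1}\kappa(r_j,n_j,m_j),
$$
where $r_j\equiv\min(n_{j+1},\ldots,n_q)$ and
$m_j\equiv\min(n_0,\ldots,n_{j-1})$. Let $\nu\equiv\min(n_0,\ldots,n_{q-1})$.
The output width does not enter $\nu$, so scalar objectives are covered.

\begin{theorem} \label{thm:chain}
If all elemental Jacobians and Hessians are dense, then
$\mu(F'')\ge(1-9/\nu)\Lambda$. If, in addition, the widths are nonincreasing or
nondecreasing, then a subtraction-free program computes $F''$ with at most
$(1+2/\nu)\Lambda$ \fma.
\end{theorem}

The lower bounds of both theorems are proved in Section~\ref{app:lower} of the
appendix.

\paragraph*{Example} For $N=M=n$ we get $P(n,n)=(8n^3+3n^2+n)/6$. At $n=80$ a
pullback takes $1{,}024{,}000$ products if symmetry is ignored and $771{,}200$
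with either customary method. The optimum is $685{,}880$. At $n=2$ the three
counts are $16$, $14$ and $13$.

\medskip
Symmetry has long been used in second-order AD \cite{GW,GM,WGP}. Our algorithm
updates a symmetric matrix over live variables, as in \cite{WGP}. The saving
comes from the order of the updates, which was suggested by the use of vertex
orders for listing quadrangles \cite{CN}. The closest operation counts are
those of Schatz et al.\ \cite{Schatz}, who treat tensors of any order.
Our lower bounds start from the method of Jerrum and Snir \cite{JS}. It yields
exact counts for matrix products and, in \cite{KPR}, optimal exponents for a
wide class of contractions. For a pullback we also have to determine which
products can be omitted simultaneously. This turns out to be an extremal
problem on oriented graphs.

The restriction on subtraction matters. Fast matrix multiplication lowers the
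exponent, the algorithms of \cite{SD} trade multiplications for additions and
subtractions, and a Cholesky factorization gives $\frac76n^3+O(n^2)$ for
positive definite $H$. Theorems~\ref{thm:pull} and~\ref{thm:chain} make no
claim about such methods.

Section~\ref{sec:sweep} presents the algorithm, and Section~\ref{sec:cases}
applies it to chains. Section~\ref{sec:further} states results on sparsity, on
programs with subtraction and on higher derivatives. Section~\ref{sec:concl}
lists open problems. The remaining proofs make up the appendix.

\section{Triangular Sweeps} \label{sec:sweep}

Regard the rows $i,j$ and the columns $\alpha,\beta$ of $A$ as two disjoint
index sets, each numbered from one. Let $S=(s_{uv})$ be a symmetric matrix
indexed by their union and initialized to $\operatorname{diag}(H,0)$. For a
position $e=(i,\alpha)$ of $A$ let $\Theta_e$ be the identity matrix with the
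additional entry $a_e$ at $(i,\alpha)$. In any order, the product of all
$\Theta_e$ equals
$\left(\begin{smallmatrix}I&A\\0&I\end{smallmatrix}\right)$. Performing
$S\leftarrow\Theta_e^TS\,\Theta_e$ once for every $e$ therefore leaves $A^THA$
in the lower right block of $S$.

Only row and column $\alpha$ of $S$ change in such an update. With primes
marking new values,
\begin{equation} \label{eq:update}
s'_{v\alpha}=s_{v\alpha}+a_e\,s_{vi}\quad(v\ne\alpha),\qquad
s'_{\alpha\alpha}=s_{\alpha\alpha}+a_e\,(s_{i\alpha}+s'_{i\alpha}) \; .
\end{equation}
There is one product for each of the $N+M$ indices. Two kinds of index can be
skipped.
\begin{itemize}
\item If $v$ is a column of $A$ in which no position has been reached, then row
and column $v$ of $S$ are still zero.
\item If $v$ is a row of $A$ in which all positions have been completed, then
entries of $S$ with index $v$ are only ever read again to update other entries
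with index $v$. None of these is an output.
\end{itemize}
We process the positions in two sweeps.
\begin{enumerate}
\item The positions with $i<\alpha$, column by column, for
$\alpha=M,M-1,\ldots,2$.
\item The positions with $i\ge\alpha$, row by row, for $i=1,\ldots,N$.
\end{enumerate}
In the first sweep the columns $1,\ldots,\alpha-1$ have not been reached. In
the second sweep the rows $1,\ldots,i-1$ are complete. In both cases
$\max(i,\alpha)-1$ indices are skipped. By Equation~(\ref{eq:P}) the algorithm
performs $P(N,M)$ products, which proves the upper bound in
Theorem~\ref{thm:pull}. Each product is part of an \fma. The only other
operations are the at most $NM$ additions inside the parentheses in
Equation~(\ref{eq:update}).

\paragraph*{Example} Let $N=M=2$ and write $u_{i\alpha}$ for the entries of the
off-diagonal block of $S$. The thirteen products are
\begin{align*}
(1,2):\quad & u_{12}=a_{12}h_{11},\quad u_{22}=a_{12}h_{12},\quad
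 c_{22}=a_{12}u_{12};\\
(1,1):\quad & u_{11}=a_{11}h_{11},\quad u_{21}=a_{11}h_{12},\quad
 c_{11}=a_{11}u_{11},\quad c_{12}=a_{11}u_{12};\\
(2,1):\quad & u'_{21}=u_{21}+a_{21}h_{22},\quad
 c_{11}\inc a_{21}(u_{21}+u'_{21}),\quad c_{12}\inc a_{21}u_{22};\\
(2,2):\quad & u'_{22}=u_{22}+a_{22}h_{22},\quad
 c_{22}\inc a_{22}(u_{22}+u'_{22}),\quad c_{12}\inc a_{22}u'_{21} \; .
\end{align*}

\section{Case Studies} \label{sec:cases}

Consider Equation~(\ref{eq:split}) with $(n_i,n_j,n_k)=(r,N,M)$. The sweeps
produce the second summand. The first summand has $r\binom{M+1}{2}$ distinct
entries, and each is added to the second summand with $N$ \fma. A split
therefore takes $\kappa(r,N,M)$ \fma\ and at most $rNM$ further additions. This
cost can be substituted into the dynamic program of \cite{NB} for any widths.

Suppose that the widths are nonincreasing and bracket from the left. The split
$F_{[q,j)}\circ F_j$ has dimensions $(n_q,n_j,n_{j-1})=(r_j,n_j,m_j)$. If the
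widths are nondecreasing, then bracket from the right. The split
$F_{j+1}\circ F_{[j,0)}$ has dimensions $(n_{j+1},n_j,n_0)=(r_j,n_j,m_j)$.
In either case the further additions and the update of the Jacobian of the
growing subchain take at most $2r_jn_jm_j$ \fma\ per split. By
Equation~(\ref{eq:Pclosed}) we have $\kappa(r_j,n_j,m_j)\ge\nu\,r_jn_jm_j$.
The total is at most $(1+2/\nu)\Lambda$, which proves the upper bound in
Theorem~\ref{thm:chain}.

A time stepping scheme with a state of size $n$ and $r\le n$ outputs has
$n_0=\cdots=n_{q-1}=n$ and $n_q=r$. For dense elemental derivatives
Theorem~\ref{thm:chain} gives
$$
\mu(F'')=\left(\tfrac{11}{6}+O(1/n)\right)(q-1)\,r\,n^3
$$
with an absolute implied constant. Table~\ref{tab} compares the methods.

\begin{table}[h]
\centering
\caption{Coefficient of $(q-1)rn^3$ at Constant Width} \label{tab}
\smallskip
\begin{tabular}{|l c c c|}
\hline
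method & first summand & pullbacks & total\\
\hline
bracketing as in \cite{NB} & $1$ & $2$ & $3$\\
customary use of symmetry & $1/2$ & $3/2$ & $2$\\
triangular sweeps & $1/2$ & $4/3$ & $\mathbf{11/6}$\\
\hline
\end{tabular}
\end{table}

\section{Further Results} \label{sec:further}

\paragraph*{Sparsity} Let $G$ be the graph of the nonzero entries of $H$, with
loops for diagonal entries. We write $|G|$ for its number of edges and
$\tau(G)$ for the size of a smallest vertex cover.

A {\em term} is an unordered pair of nonzero positions $e=(i,\alpha)$ and
$f=(j,\beta)$ of $A$, possibly equal, such that $ij$ is an edge of $G$. It
stands for the monomial $h_{ij}a_ea_f$ of $c_{\alpha\beta}$. A {\em step} is a
pair $(e,v)$ of a nonzero position $e$ and a row or column $v$. The term has
the two {\em routes}
$$
R(e,f)\equiv\{(e,j),(f,\alpha)\} \qquad\text{and}\qquad
R(f,e)\equiv\{(f,i),(e,\beta)\},
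$$
which correspond to $(h_{ij}a_e)a_f$ and $(h_{ij}a_f)a_e$. Define a graph
$\Gamma$ on the steps by joining, for every term, each step of one route to
each step of the other. Loops are allowed. A set of steps is a vertex cover of
$\Gamma$ if and only if it contains a route of every term.

\begin{theorem} \label{thm:sparse}
\begin{enumerate}
\item[(a)] For all sparsity patterns, $\mu(A^THA)=\tau(\Gamma)$.
\item[(b)] If $A=a$ is a dense vector, then the least number of products needed
for $a^THa$ is $|G|+\tau(G)$. This holds both for subtraction-free programs and
for division-free programs with arbitrary real constants.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{app:cover} and~\ref{app:sub}. By~(a),
the usual approximation of vertex cover yields in polynomial time a program for
any sparse pullback with at most $2\mu(A^THA)$ products.

If $q=2$, $n_0=n_2=1$ and $F_1$ is linear, then $F''=a^THa$. Since
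{\sc Vertex Cover} is NP-complete \cite{GJ}, part~(b) shows that
{\sc Symmetric Hessian Accumulation} is NP-hard for such chains, even if
subtraction is allowed. The same holds when all \fma\ are counted. For a
loopless graph, $|G|+\tau(G)$ \fma\ and a final doubling suffice. Hence two
disjoint copies of $G$ admit a program with at most $2|G|+2k+1$ \fma\ if and
only if $\tau(G)\le k$.

The hardness proofs in \cite{NB,N08} use equalities among entries that are not
forced by symmetry. The proof in \cite{Bentert} allows independent entries and
concerns vertex elimination for Jacobians. As we recall it, a link between
subtraction-free derivative accumulation and bipartite vertex cover was pointed
out by Lyons \cite{Lyons}.

\paragraph*{Higher derivatives} At order $d$ the pullback multiplies a
symmetric tensor of order $d$ by the same Jacobian in every mode. Let
$\mu_d(n)$ be its subtraction-free complexity for dense operands with all
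dimensions equal to $n$. With all partial symmetries of its temporaries
exploited, the scheme of \cite{Schatz} takes $(2^d-1+o(1))\,n^{d+1}/d!$
products. The exponential factor can be avoided.

\begin{theorem} \label{thm:high}
For fixed $d\ge2$ and $n\rightarrow\infty$,
$$
d-o(1)\;\le\;\frac{d!\,\mu_d(n)}{n^{d+1}}\;\le\;
\min\left(\frac{2^{d+2}-2d-4}{d+1},\;4d^4\right)+o(1) \; .
$$
\end{theorem}

For $d=3$ and $d=4$ the coefficients $7$ and $15$ drop to $5.5$ and $10.4$.
The proof is given in Section~\ref{app:high}.

\section{Conclusion and Outlook} \label{sec:concl}

Without subtraction, the symmetries of the input and of the output of a dense
pullback can be combined only in part, and the triangular sweeps combine them
optimally. For dense chains with nonincreasing or nondecreasing widths, no
subtraction-free program improves on them by more than a fraction $O(1/\nu)$.
These are operation counts. We have not measured runtimes, and a competitive
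implementation would have to work on blocks.

Three problems remain open. The first is the leading term of $\mu(F'')$ for
arbitrary widths, where Theorem~\ref{thm:chain} gives only a lower bound. The
second is the exact coefficient in Theorem~\ref{thm:high} for $d\ge3$. The
third is whether Theorem~\ref{thm:sparse}(b) remains true with divisions.

\appendix

\section{Complexity Analysis} \label{app:lower}

All programs in this section are subtraction-free. We discard values that are
zero and values on which no output depends. Every remaining value $g$ has a
{\em context} \cite{JS}. This is a monomial $\omega$, together with an output,
such that $\omega x$ is a monomial of that output for every monomial $x$ of
$g$. To find one, follow a path from $g$ to an output and collect a monomial of
the other operand at each multiplication. Nothing cancels along the way.

Our outputs are linear in the Hessian entries. Hence every value is homogeneous
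of degree zero or one in these entries. Products of degree one are called
{\em active}.

\subsection{Proof of Theorem~\ref{thm:sparse}(a)} \label{app:cover}

Given a vertex cover of $\Gamma$, assign to every term a route contained in it.
For each step $(e,j)$ in use, where $e=(i,\alpha)$, compute $h_{ij}a_e$. For
each step $(f,\alpha)$ in use, consider the terms with assigned route $R(e,f)$
and with $e$ in column $\alpha$. Add their values $h_{ij}a_e$, weighted by
their coefficients in $C$, and multiply the sum by $a_f$. The outputs are sums
of these results. Hence $\mu\le\tau(\Gamma)$.

Conversely, take any program for $C$. By the existence of contexts, every value
is homogeneous both in $H$ and in $A$. In a monomial of a given output
$c_{\alpha\beta}$, any two of the three factors determine the third. Hence
every value of total degree one is a multiple of a single indeterminate.
Up to constant factors there are four kinds of product.
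\begin{enumerate}
\item $h_{ij}\cdot a_e$ with $e=(i,\alpha)$. We label it by the step $(e,j)$.
\item $g\cdot a_f$ with $g$ linear in both $H$ and $A$. All its monomials lie
in one output $c_{\alpha\beta}$, where $f=(j,\beta)$. We label it by the step
$(f,\alpha)$.
\item $a_e\cdot a_f$.
\item $h_{ij}\cdot g$ with $g$ quadratic in $A$. All its monomials lie in one
output.
\end{enumerate}
Let $W$ be the set of labels. Call a term {\em uncovered} if $W$ contains
neither of its routes. The monomial of every term occurs in a product of kind~2
or~4. If it occurs in a product $g\cdot a_f$ of kind~2, then $h_{ij}a_e$ occurs
in $g$ and therefore in a product of kind~1, so that $R(e,f)\subseteq W$. Thus
every uncovered term occurs in a product of kind~4, and it has a product of
kind~3 of its own.

Call $(\{i,j\},\{\alpha,\beta\})$ the {\em rectangle} of the term
$\{(i,\alpha),(j,\beta)\}$. All terms in a product of kind~4 have the same
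rectangle, and a rectangle has at most two terms. A rectangle with $t\ge1$
uncovered terms therefore accounts for at least $t+1$ products of kinds~3
and~4, none of which is shared with another rectangle. It suffices to cover its
terms by adding $t+1$ steps to $W$.

First treat all rectangles with $t=1$ by adding one route. Now let $t=2$. The
terms are $\{(i,\alpha),(j,\beta)\}$ and $\{(j,\alpha),(i,\beta)\}$. Then
$\{(i,\alpha),(j,\alpha)\}$ is a term as well. It is alone in its rectangle and
is therefore covered by now. Hence one of the steps $((i,\alpha),j)$ and
$((j,\alpha),i)$ is present. The former lies in a route of the first term and
the latter in a route of the second. Three further steps cover both terms.
The resulting vertex cover has no more steps than the program has products.
\qed

\subsection{Proof of Theorem~\ref{thm:pull}} \label{app:dense}

Let $A$ and $H$ be dense. It remains to show that $\tau(\Gamma)\ge P(N,M)$.
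The $2NM$ steps $((i,\alpha),i)$ and $((i,\alpha),\alpha)$ carry loops, which
come from the terms with $e=f$. Inspection of the four pairs in
$R(e,f)\times R(f,e)$ shows that $\Gamma$ contains the following
$\binom{N+M}{2}$ complete bipartite graphs, which we call {\em blocks}.
\begin{itemize}
\item[(i)] For each position $e$, the steps $(e,j)$ for all rows $j$ are joined
to the steps $(e,\beta)$ for all columns $\beta$.
\item[(ii)] For each pair of rows $i<j$, the steps $((i,\alpha),j)$ for all
$\alpha$ are joined to the steps $((j,\beta),i)$ for all $\beta$.
\item[(iii)] For each pair of columns $\alpha<\beta$, the steps
$((i,\alpha),\beta)$ for all $i$ are joined to the steps $((j,\beta),\alpha)$
for all $j$.
\end{itemize}
The blocks are edge-disjoint. Every other edge joins steps that carry loops.

Let $W$ be a vertex cover. Draw an arc $i\rightarrow j$ between rows if some
step $((i,\alpha),j)$ is missing from $W$. Draw an arc $\alpha\rightarrow\beta$
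between columns if some step $((i,\alpha),\beta)$ is missing. These two
digraphs have no loops, and by (ii) and (iii) they have no opposite arcs. Let
$x_i$ and $y_\alpha$ be their outdegrees. By (i), the missing steps $(e,v)$ at
a position $e=(i,\alpha)$ have only rows or only columns as their $v$. Their
number is therefore at most $\max(x_i,y_\alpha)$.

As for the scores in a tournament \cite{Landau}, any $k$ rows have total
outdegree at most
$$\binom k2+k(N-k)=(N-1)+\cdots+(N-k) \; .$$
For a real number $t$ let $k$ be the number of rows with $x_i>t$. Then
$$
\sum_{i=1}^N\max(x_i,t)\le(N-1)+\cdots+(N-k)+(N-k)t
\le\sum_{i=1}^N\max(i-1,t) \; .
$$
The analogous inequality holds for the columns. Applying first one and then the
other bounds the number of missing steps by
$$
\sum_{i,\alpha}\max(x_i,y_\alpha)\le\sum_{i,\alpha}\max(i-1,y_\alpha)
\le\sum_{i,\alpha}\max(i-1,\alpha-1) \; .
$$
There are $NM(N+M)$ steps in all, so $|W|\ge P(N,M)$. \qed

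\medskip
Several pullbacks with the same $A$ can share products of kind~3. For chains we
need a bound that does not count these.

\begin{lemma} \label{lem:many}
Let $H_1,\ldots,H_r$ be dense symmetric matrices in disjoint sets of
indeterminates, and let $A$ be dense. A subtraction-free program for all
$A^TH_\delta A$ has at least $\bigl(1-6/\min(N,M)\bigr)\,r\,P(N,M)$ active
products.
\end{lemma}

\begin{proof}
An active product that contributes to $A^TH_\delta A$ involves $H_\delta$ and
no other Hessian. Hence it suffices to treat $r=1$. Let $W$ be the set of
labels from Section~\ref{app:cover}, and let $u$ terms be uncovered. There are
at least $u/2$ products of kind~4 and thus at least $|W|+u/2$ active products.

At most $4u$ edges of $\Gamma$ have no end in $W$. If a block has $s$ and $s'$
missing steps on its two sides, then it contains $ss'$ of these edges. It can
be covered by adding $\min(s,s')\le\sqrt{ss'}\le ss'/8+2$ steps. Do this for
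all blocks and add all steps that carry loops. The result is a vertex cover, so
$$
P(N,M)\le|W|+\frac u2+2\binom{N+M}{2}+2NM\le|W|+\frac u2+\frac32(N+M)^2 \; .
$$
By Equation~(\ref{eq:Pclosed}) the last summand is at most $6P(N,M)/\min(N,M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

It remains to prove the lower bound, for which we may assume $\nu>9$. We derive
$2(q-1)$ smaller programs from a program for $F''$ by random substitutions.
We then show that, on average, each product is used by hardly more than one of
them.

Let $V_0,\ldots,V_q$ be disjoint sets of $n_0,\ldots,n_q$ vertices. Regard an
entry of $F'_k$ as an arc of {\em level} $k$ from $V_k$ down to $V_{k-1}$.
A monomial of $[F'']_{\delta,\alpha_1,\alpha_2}$ consists of one entry
$[F''_k]_{\gamma,\beta_1,\beta_2}$, a path from $\delta\in V_q$ to
$\gamma\in V_k$, and two paths from $\beta_1,\beta_2\in V_{k-1}$ to
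$\alpha_1,\alpha_2\in V_0$. It has one arc on each level above $k$, none on
level $k$ and two on each level below $k$, counted with multiplicity. Any
monomial that contains an entry of $F''_k$ is said to have {\em type} $k$.

\paragraph*{Substitutions} Fix $j$ with $1\le j<q$. For each $k>j$ choose
independently a uniformly random injection
$\pi_k:\{1,\ldots,r_j\}\rightarrow V_k$. This defines $r_j$ disjoint paths
$\pi_q(s),\ldots,\pi_{j+1}(s)$. For $j<k<l\le q$,
\begin{equation} \label{eq:prob}
\Pr[\text{given }v\in V_k,\ v'\in V_l\text{ lie on the same path}]
=\frac{r_j}{n_kn_l}\le\frac1\nu \; .
\end{equation}
This event depends only on $\pi_k$ and $\pi_l$. Also fix any $m_j$ disjoint
paths from $V_{j-1}$ to $V_0$. Call the vertices and arcs of all these paths
{\em chosen}. We define two substitutions. Both set the chosen arcs to one,
keep the indeterminates listed below and set all others to zero.
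\begin{itemize}
\item $\rho_j$ keeps the entries of $F''_{j+1}$ whose first index is chosen and
the arcs of level $j$ whose lower end is chosen.
\item $\sigma_j$ keeps the entries of $F''_j$ whose last two indices are chosen
and the arcs of level $j+1$ whose upper end is chosen.
\end{itemize}
Write an active product as $\phi\cdot\psi$, where $\psi$ contains no Hessian
entries. It {\em survives} a substitution if $\phi$ remains nonzero and $\psi$
remains nonconstant. Every active product of the substituted program is a
survivor.

Under $\rho_j$ the outputs with chosen indices are $r_j$ dense pullbacks with a
common $n_j\times m_j$ matrix, so Lemma~\ref{lem:many} applies. Under
$\sigma_j$ they form the matrix product of an $r_j\times n_j$ matrix and an
$n_j\times\binom{m_j+1}{2}$ matrix of distinct indeterminates. In a monomial of
a given entry, either factor determines the other. Hence every value of degree
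one is a multiple of one indeterminate, and each of the
$r_jn_j\binom{m_j+1}{2}$ monomials needs its own active product. For every
outcome of the random choices we obtain
\begin{equation} \label{eq:surv}
\sum_{j=1}^{q-1}\bigl(\#\text{survivors of }\rho_j
+\#\text{survivors of }\sigma_j\bigr)\ge(1-6/\nu)\Lambda \; .
\end{equation}

\paragraph*{Survival} Fix an active product $\phi\cdot\psi$ and a context
$\omega$ for it. For all monomials $x$ of $\phi$ and $y$ of $\psi$, the
monomial $\omega xy$ belongs to one fixed output and has the type of $x$. Hence
all $y$ have arcs on the same levels, and none of these levels is the type of
any $x$. Let $J_1,J_2,\ldots$ be the maximal intervals of these levels, listed
from the top.

Survival of $\rho_j$ requires an $x$ of type $j+1$ and an arc of level $j$ in
$\psi$. Thus $j=\max J_t$ for some $t$. Survival of $\sigma_j$ requires an $x$
of type $j$ and an arc of level $j+1$ in $\psi$. Thus $j+1=\min J_t$ for some
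$t$. Each interval $J_t$ therefore gives at most two candidate substitutions.

Consider a candidate given by $J_t$ and fix an $x$ of the required type. Every
interval $J_s=[b,c]$ with $s<t$ lies above this type and has $b\ge j+2$. On
these levels each $y$ consists of a single path from $V_c$ to $V_{b-1}$. Its
two ends are determined by $\omega x$ and the output, because $y$ has no arcs
on levels $c+1$ and $b-1$. They are therefore the same for all $y$, and $\psi$
becomes zero unless they lie on the same chosen path. For different $s$ these
events involve different injections, so they are independent. By
Equation~(\ref{eq:prob}), the product survives the candidate with probability
at most $\nu^{1-t}$.

For $J_1=[b,c]$ we need a better bound. Suppose that both $\rho_c$ and
$\sigma_{b-1}$ are survived with positive probability. Then $c<q$ and some $x$
has type $c+1$, so $\omega$ has no arc of level $c+1$. Let $c'\le q$ be maximal
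such that $\omega$ has no arcs on the levels $c+1,\ldots,c'$. Fix $y$. It has
no arcs above level $c$, so every $x$ of type $b-1$ contains a path from
$V_{c'}$ to $V_c$. The two ends of this path are determined by $\omega y$ and
the output. The substitution $\sigma_{b-1}$ annihilates all monomials of other
types. Hence it annihilates $\phi$ unless these two ends lie on the same chosen
path, which has probability at most $1/\nu$. In every case, the survival
probabilities of the two candidates given by $J_1$ add up to at most $1+1/\nu$.

The expected number of substitutions survived by the product is therefore at
most
$$
1+\frac1\nu+2\sum_{t\ge2}\nu^{1-t}\le\frac{\nu+2}{\nu-1} \; .
$$
Taking expectations in Equation~(\ref{eq:surv}) gives
$$
\mu(F'')\ge\frac{\nu-1}{\nu+2}\left(1-\frac6\nu\right)\Lambda
\ge\left(1-\frac9\nu\right)\Lambda \; ,
$$
as claimed. \qed

\section{Programs with Subtraction} \label{app:sub}

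We prove Theorem~\ref{thm:sparse}(b). Write $a^THa=\sum_e h_e\,p_e(a)$, where
$e=ij$ now runs over the edges of $G$ and $p_e$ is $2a_ia_j$ or, for a loop,
$a_i^2$. For the upper bound assign each edge $ij$ to an end $j$ in a smallest
vertex cover. Form $h_{ij}a_i$ for each edge. For each $j$, multiply the
appropriately weighted sum of these values by $a_j$. This takes $|G|+\tau(G)$
products and no subtraction.

The lower bound combines Pan's substitution method \cite{Pan} with the
following theorem of Amer; see \cite[Proposition~2.3]{CT}.

\begin{quote}
Let $f$ and $g$ be quadratic forms in $N$ variables over a field $K$ of
characteristic different from two, and let $\eta$ be an indeterminate. If
$f+\eta g$ vanishes on a $k$-dimensional subspace of $K(\eta)^N$, then $f$ and
$g$ vanish on a common $k$-dimensional subspace of $K^N$.
\end{quote}

\begin{lemma} \label{lem:iso}
Let $K$ be obtained from a field of characteristic zero by adjoining one
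indeterminate $\eta_e$ for each edge of $G$. If $Q_G\equiv\sum_e\eta_ep_e$
vanishes on a $k$-dimensional subspace of $K^N$, then $G$ has $k$ vertices that
span no edge or loop. Hence $\tau(G)\le N-k$.
\end{lemma}

An analogue for alternating forms and subspaces that do not depend on the
$\eta_e$ is proved in \cite{Bei}.

\begin{proof}
We use induction on $|G|$ for all ground fields at once. The case $|G|=0$ is
clear. Otherwise pick an edge $e=ij$, and let $K'$ be generated over the ground
field by the indeterminates of the other edges. By Amer's theorem, $Q_{G-e}$
and $a_ia_j$ vanish on a common $k$-dimensional subspace of $(K')^N$. One of
the two coordinates, say $a_i$, vanishes identically on it. Thus $Q_{G-i}$
vanishes on a $k$-dimensional subspace of $(K')^{N-1}$. Adjoin the
indeterminates of the remaining edges at $i$ to the ground field and apply the
induction hypothesis to $G-i$.
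\end{proof}

Take a program for $a^THa$ with $m$ products and arbitrary real constants. Let
$K$ be the field of rational functions in the $\eta_e$ over $\R$, and
substitute $h_e=\eta_e+z_e$ with new variables $z_e$. We obtain a list of $m$
multiplications whose factors and output are $K$-affine combinations of the
variables and of earlier multiplications. The output has the form
\begin{equation} \label{eq:inv}
Q_G(a)+\sum_{e\in Z}z_e\,\tilde p_e(a)+D(a) \; .
\end{equation}
Here the $\tilde p_e$ are linearly independent quadratic forms over $K$, and
$D\in K[a]$ has no monomials of degree below three. Initially $Z$ contains all
edges, $\tilde p_e=p_e$ and $D=0$.

While $Z$ is nonempty, some factor depends on $z$. Otherwise the output would
be a linear form in $z$ plus a polynomial in $a$. In the first multiplication
with such a factor, the factor equals $\ell(z)+\chi(a)$ for a nonzero linear
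form $\ell=\sum_e\ell_ez_e$ and a polynomial $\chi$. Pick $e$ with
$\ell_e\ne0$ and replace $z_e$ by the solution of
$$\ell(z)=\chi(0)-\chi(a) \; .$$
This solution is an affine combination of the other variables and of earlier
multiplications, none of which involves $z_e$. The factor becomes the constant
$\chi(0)$, so its multiplication can be absorbed into the affine combinations.
The output keeps the form~(\ref{eq:inv}) with $e$ removed from $Z$. Indeed,
each other $\tilde p_f$ becomes $\tilde p_f-(\ell_f/\ell_e)\tilde p_e$, which
preserves independence, and $D$ changes by $(\chi(0)-\chi)\tilde p_e/\ell_e$,
which has no monomials of degree below three.

After $|G|$ rounds, $t=m-|G|$ multiplications compute $Q_G+D$. The quadratic
part of a multiplication is the product of the linear parts of its factors plus
a linear combination of quadratic parts of earlier multiplications. Hence $Q_G$
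is a linear combination of $t$ products of linear forms over $K$. It vanishes
on the common kernel of their first factors, which has dimension at least
$N-t$. Lemma~\ref{lem:iso} gives $t\ge\tau(G)$. \qed

\section{Higher Derivatives} \label{app:high}

We prove the three bounds in Theorem~\ref{thm:high}. Let $T$ denote the tensor.

\paragraph*{Sweeps} Up to positive constants, the entries of $T$ are the
coefficients of a form $p(x)$ of degree $d$, and the outputs are those of
$p(Ay)$. Substitute $x_i\leftarrow x_i+a_{i\alpha}y_\alpha$ in the order of
Section~\ref{sec:sweep}, and set $x_i=0$ once row $i$ is complete. At position
$(i,\alpha)$ at most $\lambda=2n+1-\max(i,\alpha)$ variables are involved. The
coefficient of a monomial of degree $k$ in $x_i$ is multiplied by
$a_{i\alpha},\ldots,a_{i\alpha}^k$. Including the computation of these powers,
this takes at most $\frac d\lambda\binom{\lambda+d-1}{d}+d$ products. There are
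$2m-1$ positions with $\max(i,\alpha)=m$. The total is asymptotically at most
$$
\frac{n^{d+1}}{(d-1)!}\int_0^1 2s\,(2-s)^{d-1}\,ds
=\frac{2^{d+2}-2d-4}{d+1}\cdot\frac{n^{d+1}}{d!} \; .
$$

\paragraph*{Shared prefixes} For a multiset $B$ of $k$ columns of $A$, let
$T^B$ be the contraction of $T$ with these columns. It is symmetric of order
$d-k$, and it can be obtained from $T^{B-\beta}$, for any $\beta\in B$, with
$n\binom{n+d-k-1}{d-k}$ products. The outputs are the $T^B$ with $|B|=d$.
Choose an ordering of each such $B$, and let $b_k$ be the number of distinct
multisets that occur as prefixes of length $k$. Then
\begin{equation} \label{eq:prefix}
\frac{d!\,\mu_d(n)}{n^{d+1}}\le(1+o(1))
\sum_{k=1}^d\frac{d!}{(d-k)!}\cdot\frac{b_k}{n^k} \; .
\end{equation}
For a single $k$, minimizing $b_k$ is Tur\'an's covering problem, for which
colorings and random choices are established tools \cite{FR}. We need nested
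solutions for all $k$.

Take $2^d$ colors. Independently declare each word of $k$ distinct colors,
$1\le k\le d$, to be {\em open} with probability $1/(d-k+1)$. Call a word
{\em alive} if all its nonempty prefixes, including the word itself, are open.
This has probability $(d-k)!/d!$.

Let $X$ count the alive orderings of a fixed set of $d$ colors. Then
$\mathbb EX=1$. Given that one ordering is alive, at most $(d-k)!$ orderings
have a longest common prefix of length $k$ with it, and each of them is alive
with conditional probability $1/(d-k)!$. Summing over $k=0,\ldots,d$ gives
$\mathbb EX^2\le d+1$. By the Cauchy--Schwarz inequality,
$\Pr[X>0]\ge1/(d+1)$.

Repeat the experiment $d^2(d+1)$ times independently. Let $w_k$ be the number
of words of length $k$ that are alive in some repetition. The probability that
some set of $d$ colors never has an alive ordering is at most
$2^{d^2}e^{-d^2}<1/2$. By Markov's inequality,
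\begin{equation} \label{eq:words}
\sum_{k=1}^d\frac{d!}{(d-k)!}\cdot\frac{w_k}{2^{dk}}\le2d^3(d+1)
\end{equation}
holds with probability at least $1/2$. Fix an outcome that satisfies
Equation~(\ref{eq:words}) and in which every set of $d$ colors has an alive
ordering.

Color the columns as evenly as possible. If the members of $B$ have distinct
colors, then order them along an alive word. This produces at most
$w_k\lceil n/2^d\rceil^k$ prefixes of length $k$. Otherwise put two members of
equal color first. This produces at most $n$ prefixes of length one and at most
$(1+o(1))\binom k2 2^{-d}n^k/k!$ prefixes of length $k\ge2$, since each of the
latter repeats a color. Up to $o(1)$, the right-hand side of
Equation~(\ref{eq:prefix}) is at most
$$
2d^3(d+1)+d+2^{-d}\sum_{k=2}^d\binom dk\binom k2
=2d^3(d+1)+d+\frac14\binom d2\le4d^4 \; .
$$

\paragraph*{Lower bound} A monomial of an output is determined by its $d$
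entries of $A$. There are $\binom nd^2d!$ monomials in which these lie in
distinct rows and distinct columns. Trace each of them back from its output to
its entry of $T$. At every product $\phi\cdot\psi$ on the way, the monomial
factors as $\omega xy$. Here $\omega$ is a context, $x$ is a monomial of $\phi$
containing the entry of $T$, and $y$ is a monomial of $\psi$. The degrees of
the $\psi$ along the way add up to $d$.

Fix a product with $\deg\psi=t$ and one monomial $\omega_0x_0y_0$ traced
through it. Let $\omega xy$ be another. Both $\omega_0xy_0$ and $\omega_0x_0y$
lie in the same output as $\omega_0x_0y_0$, and $\omega x_0y_0$ lies in some
output. Hence $x$ uses the same columns of $A$ as $x_0$, the monomial $y$ uses
the same rows and columns as $y_0$, and $\omega$ uses the same rows as
$\omega_0$. This leaves at most $t!\,n^{d-t}$ possibilities. For large $n$ we
have $t\cdot t!\,n^{d-t}\le n^{d-1}$ for all $1\le t\le d$. Summing over all
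products gives $d\binom nd^2d!\le\mu_d(n)\,n^{d-1}$, which is the claimed
bound. \qed

\end{document}
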